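# Awareness Is Not Enough: Leveling Down as a Giffen Effect in Fair Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness constraint is meant to help the group that an algorithm treats worse. Yang, Chang and Chen (2026) show that it cannot hurt that group when the Bayes-optimal classifier sees the sensitive attribute and minimizes a linear cost. Many decision-makers optimize something else, such as an F-measure, a correlation coefficient, or profit net of a fine for low precision. We determine exactly which objectives preserve the guarantee, among all continuous, strictly increasing functions of the confusion matrix. Read the objective as a consumer's utility over true positives and true negatives. The disadvantaged group is protected on every distribution with continuous scores if and only if this consumer's demand does not jump and true negatives are not a *Giffen good*. Tightening the constraint never hurts that group if and only if, in addition, true negatives are not an *inferior good*. Consequently, all F-measures and Cohen's kappa are protective. Under the Matthews correlation, or under an arbitrarily small fine for low precision, parity can make both groups strictly worse off although every candidate's group is observed. Without the attribute, leveling down is possible for every objective that admits any substitution between the two kinds of correct decision.

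## 1. Introduction

Lenders, employers and hospitals that delegate decisions to machine learning (ML) are increasingly asked to equalize outcomes across demographic groups. A standing objection is that equality can be reached by *leveling down*, so that the intended beneficiaries receive less than before (Mittelstadt et al. 2023).

Yang et al. (2026) trace this danger to the deployment regime. In the *attribute-aware* regime, the classifier may use the sensitive attribute. There they show that the Bayes-optimal fair classifier weakly helps the disadvantaged group, and helps it more as the constraint tightens. In the *attribute-blind* regime both groups can lose, because some disadvantaged candidates are "masked" and resemble advantaged ones.

Their results hold across distributions, but for one kind of decision-maker, who pays a fixed cost per error. The next example shows that this matters.

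**Example 1.** Two groups have equal size, and a lender observes who belongs to which. Every applicant in the first group repays with probability $0.95$. In the second, half repay with probability $0.5$ and half with probability $0.1$, and the lender can tell them apart. The lender earns $0.6$ per repaid loan, loses $0.4$ per default, and pays a fine of $5$ per default in excess of 20% of its loans. If it lends to a mass $r$, of which a mass $u$ repays, its payoff is
$$u-0.4\,r-5\,(0.8\,r-u)_+ .$$
Without a fairness constraint, it accepts all of the first group and the better half of the second. Exactly 20% of its loans default, so it pays no fine. Under demographic parity, every classifier has $u\le 0.725\,r$, and the payoff is at most $-0.05\,r$. The lender therefore rejects everyone. Selection rates fall from $(100\%,50\%)$ to $(0,0)$, although the payoff is concave and nobody is masked.

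This leads to the questions we study. *For which objectives does access to the sensitive attribute rule out leveling down? For which of them is a tighter constraint always weakly better for the disadvantaged group? Can the choice of objective replace access to the attribute?*

We work at the population level and assume neither smoothness nor concavity. **There are three findings.** **First**, an objective protects the disadvantaged group on all distributions exactly when an associated two-good consumer has a demand with no jumps and no Giffen behavior (Theorem 1). The protection is monotone in the tolerance exactly when the demand has no jumps and is normal (Theorem 2). These conditions involve the objective and the base rate, but neither the groups nor the features. **Second**, the conditions can be checked by hand, and they separate metrics that are often treated as interchangeable (Proposition 1). For instance, Cohen's kappa is protective and the Matthews correlation is not. **Third**, the distinction disappears in the blind regime, where all of these metrics can level down (Theorem 3).

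Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 treat the aware and blind regimes. All proofs are in the Appendix.

## 2. Related Work

For linear objectives, Bayes-optimal fair classifiers are known to be threshold rules (Corbett-Davies et al. 2017, Menon and Williamson 2018, Zeng et al. 2024). Liu et al. (2018) compare the resulting selection rates with the unconstrained ones. Closest to this paper are Theorem 1 and Proposition 2 of Yang et al. (2026), described above, and Theorem 3 of Nachum and Jiang (2019). The latter shows that, for misclassification error and group-aware Bayes scores, predictions are monotone in the tolerance. These guarantees all assume a linear objective. We replace that assumption with necessary and sufficient conditions.

Other work obtains harm to the protected group from additional frictions. These include restricted model classes or imperfect scores (Nachum and Jiang 2019, Hu and Chen 2020), the firm's learning effort (Fu et al. 2022), and workers' incentives (Coate and Loury 1993). None is present here. Goethals et al. (2024) study fairness at a fixed capacity. They remark that an institution might shrink its intake to preserve average quality, which is the force at work in Example 1.

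A separate literature studies nonlinear performance metrics. It describes their level sets in ROC space (Flach 2003) and shows that, for broad families, an optimal classifier solves some linear problem (Koyejo et al. 2014, Narasimhan et al. 2014). Our Lemma A1 is a version of that idea. Algorithms that optimize such metrics under fairness constraints are available (Narasimhan 2018, Delaney et al. 2024). To our knowledge, this literature has not characterized the metrics under which the constraint helps the disadvantaged group.

From consumer theory we borrow the notions of Giffen and inferior goods, the compensated law of demand, and the Slutsky equation (Mas-Colell et al. 1995). The fine in Example 1 plays the role of the subsistence requirement in the usual account of Giffen behavior (Jensen and Miller 2008).

## 3. Preliminaries

### 3.1. Classification with a General Objective

A candidate has features $X$, a sensitive attribute $S\in\{0,1\}$ and a label $Y\in\{0,1\}$. The classifier's input is $V=(X,S)$ in the aware regime and $V=X$ in the blind regime. A classifier $f$ makes the favorable decision $\hat Y=1$ with probability $f(V)$. Write $\eta(V)=P(Y=1\mid V)$.

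We fix the base rate $p=P(Y=1)\in(0,1)$ and put $n=1-p$. The confusion matrix of $f$ is then determined by the point
$$Q(f)=(u,v),\qquad u=P(\hat Y=1,Y=1),\quad v=P(\hat Y=0,Y=0).$$
The overall selection rate is $r=u+n-v$. Accepting everyone gives $A=(p,0)$, rejecting everyone gives $R=(0,n)$, and perfect prediction gives $\Pi=(p,n)$. Let $T$ be the triangle with these vertices. A classifier outside $T$ is dominated by a constant one, which is perfectly fair, so we disregard it.

**Definition 1 (Objective).** An *objective* is a continuous function $\Psi:T\to\mathbb R$ that is strictly increasing in $u$ and in $v$.

Minimizing the cost-sensitive risk with parameter $c\in(0,1)$ corresponds to $\Psi=(1-c)u+cv$.

### 3.2. Fairness Constraints

Following Yang et al. (2026), the *notion-target rate* (NTR) of group $s$ is
$$\mathrm{Rate}_s(f)=P(\hat Y=1\mid S=s,\ Y\in y^\star).$$
Here $y^\star=\{0,1\}$ for demographic parity (DP), $y^\star=\{1\}$ for equal opportunity (EO), and $y^\star=\{0\}$ for predictive equality (PE). The disparity is $\mathrm{DM}(f)=\mathrm{Rate}_1(f)-\mathrm{Rate}_0(f)$.

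For $\delta\in[0,1]$, a *$\delta$-optimum* maximizes $\Psi(Q(f))$ subject to $|\mathrm{DM}(f)|\le\delta$. A $1$-optimum is an *unconstrained optimum*. The feasible points of $T$ form a compact convex set $K_\delta$ containing $A$ and $R$, so optima exist. Given an unconstrained optimum with unequal NTRs, the group $l$ with the lower NTR is *disadvantaged* and the other group $h$ is *advantaged*.

A distribution is *regular* if its base rate is $p$, every $P(S=s,Y=y)$ is positive, and $\eta(V)$ has a density within each group.

**Definition 2 (Protective Objectives).** Fix a notion and consider the aware regime.

- $\Psi$ is *protective* if $\mathrm{Rate}_l(f)\ge\mathrm{Rate}_l(f^*)$ for every regular distribution, every unconstrained optimum $f^*$ with disadvantaged group $l$, every $\delta$, and every $\delta$-optimum $f$.
- $\Psi$ is *monotonically protective* if, in addition, $\mathrm{Rate}_l(f')\ge \mathrm{Rate}_l(f)$ whenever $f$ is a $\delta$-optimum, $f'$ is a $\delta'$-optimum, and $\delta'<\delta$.

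### 3.3. The Demand for True Negatives

Imagine a consumer with utility $\Psi$ and income $I$, who pays $1$ for a true positive and $m$ for a true negative. The price $m$ corresponds to the decision threshold $m/(1+m)$.

**Definition 3 (Budget and Demand).** A *budget* is a set
$$B(m,I)=\{(u,v)\in T:\ u+mv\le I\},\qquad m>0,\quad \max(p,mn)\le I<p+mn.$$
It is *strict* if $I>\max(p,mn)$. The *demand* $D(m,I)$ is the set of maximizers of $\Psi$ on $B(m,I)$, and $\bar v(m,I)$ is the largest value of $v$ on $D(m,I)$.

The bounds on $I$ say that the two trivial classifiers are affordable and the perfect one is not.

Each fairness notion singles out one way of changing the price. Let
$$\omega(m)=1\ \text{ for PE},\qquad \omega(m)=1+m\ \text{ for DP},\qquad \omega(m)=m\ \text{ for EO},$$
and call $e=(I-p)/\omega(m)$ the *endowment* of a budget. When $m$ varies at fixed $e$, the budget line rotates about $(p+e,0)$, $(p+e,e)$ or $(p,e)$, respectively.

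**Definition 4 (Three Conditions on Demand).** In each condition, $(m,I)$ ranges over budgets.

- **(C) No jumps.** $D(m,I)$ is convex for every strict budget.
- **(G) No Giffen behavior.** For each fixed endowment $e>0$, $\bar v$ is nonincreasing in $m$.
- **(N) Normality.** For each fixed $m$, $\bar v$ is nondecreasing in $I$ on $I>p$.

Every quasi-concave objective satisfies (C). For PE, condition (G) is the ordinary law of demand at fixed income. For DP and EO it is the law of demand for a consumer whose income is the value of a fixed bundle. Conditions (C) and (N) do not depend on the notion.

## 4. Objectives in the Attribute-Aware Regime

### 4.1. Impact on the Two Groups

We first compare the fair classifier with the unconstrained one.

**Theorem 1 (Leveling Down and Giffen Behavior).** *Fix one of DP, EO and PE. An objective is protective if and only if it satisfies (C) and (G). If it violates either condition, there is a regular distribution on which every $0$-optimum gives both groups a strictly lower NTR than every unconstrained optimum.*

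Theorem 1 leaves no intermediate case. Either the disadvantaged group is safe at every tolerance and on every regular distribution, or exact parity can hurt both groups at once. Since (G) depends on the notion, the theorem also orders the notions.

**Corollary 1 (Ranking of Notions).** *An objective that is protective for PE is protective for DP. An objective that is protective for DP is protective for EO.*

We next ask whether each further tightening of the constraint is safe.

**Theorem 2 (Tightening and Inferior Goods).** *For each of DP, EO and PE, an objective is monotonically protective if and only if it satisfies (C) and (N).*

The gap between the two theorems is the familiar gap between Giffen and inferior goods. When (C) holds and true negatives are inferior but not Giffen, a stricter rule can take back gains that a looser rule gave to the disadvantaged group. It cannot push the group below its starting point.

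**Remark 1 (Advantaged Group and Precision).** Flipping both $Y$ and $\hat Y$ exchanges $u$ with $v$, EO with PE, and $h$ with $l$. Applied to the *mirror* objective $(v,u)\mapsto\Psi(u,v)$, the theorems therefore characterize when the advantaged group never gains, and when its NTR is monotone in $\delta$. Optima are group-wise threshold rules, so each group's precision moves weakly in the direction opposite to its NTR. The precision result of Yang et al. (2026, Theorem 2) thus extends whenever both NTR guarantees hold.

### 4.2. Common Performance Measures

**Proposition 1 (Classification of Objectives).** *The following hold for every base rate and all three notions.*

1. *Let an objective be an increasing transformation of $g_1(u)+g_2(v)-g_3(r)$, with $g_1,g_2$ concave and $g_3$ convex. Then it is monotonically protective.*
2. *Every linear-fractional objective*
$$\Psi=\frac{a_0+a_1u+a_2v}{b_0+b_1u+b_2v}$$
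*with denominator positive on $T$ is protective. It is monotonically protective if and only if $a_2b_1\ge a_1b_2$.*
3. *The Matthews correlation $(u-pr)/\sqrt{pn\,r(1-r)}$ and the Fowlkes–Mallows index $u/\sqrt{pr}$, extended to $T$ by continuity, are not protective.*
4. *Let $0<c<\tau<1$ and $p<\tau$. For every $k>0$, the objective $u-cr-k(\tau r-u)_+$ is not protective.*

Part 2 covers
$$F_\beta=\frac{(1+\beta^2)u}{\beta^2p+r},\qquad \kappa=\frac{2(u-pr)}{p+(n-p)r}.$$
For these, $a_2b_1-a_1b_2$ equals $1+\beta^2$ and $2(n-p)$, respectively. Passing to the mirror objective reverses its sign. Table 1 collects the consequences.

**Table 1.** Guarantees for the disadvantaged group in the aware regime.

| Objective | Never below its unconstrained NTR | Never hurt by tightening |
|---|---|---|
| Cost-sensitive risk | Yes | Yes |
| Geometric or harmonic mean of sensitivity and specificity | Yes | Yes |
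| $F_\beta$ of the favorable class; $\kappa$ with $p\le 1/2$ | Yes | Yes |
| $F_\beta$ of the unfavorable class; $\kappa$ with $p>1/2$ | Yes | No |
| Matthews correlation; Fowlkes–Mallows index | No | No |
| Profit with a fine for low precision | No | No |

The fourth row includes a lender that tunes its model by the $F_1$ score for detecting defaults.

### 4.3. Mechanism: The Role of Income Effects

Parity acts on the decision-maker in two ways. First, each acceptance from the disadvantaged group now permits more acceptances from the advantaged group, so rejecting disadvantaged candidates becomes more expensive. This price effect favors them. Second, parity lowers attainable performance. A decision-maker who reacts to worse performance by becoming more cautious will then raise the bar for everyone. This income effect is absent under a linear objective, whose trade-off between the two errors never changes.

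The proof of Theorem 1 shows that, in the worst case over distributions, these two forces compete just as they do when a budget line rotates at fixed endowment. Where demand is interior and differentiable, the Slutsky equation reads
$$\frac{dv}{dm}\Big|_{e}=\frac{\partial v^{\mathrm{comp}}}{\partial m}-\bigl(v-e\,\omega'(m)\bigr)\frac{\partial v}{\partial I},$$
where $v^{\mathrm{comp}}$ is compensated demand. The first term is nonpositive. The weight on the income effect is largest for PE and smallest for EO, in line with Corollary 1. At the kink created by a fine, the first term vanishes and $\partial v/\partial I<0$. This is why a fine of any size breaks the guarantee.

## 5. Objectives in the Attribute-Blind Regime

In the aware regime, substitution between the two goods works for the disadvantaged group. A blind classifier cannot direct that substitution toward one group, and it becomes a source of harm.

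**Theorem 3 (Substitution Without $S$).** *Suppose that two distinct points with the same value of $\Psi$ are each demanded at some strict budget. Then, for each of DP, EO and PE, there is a regular distribution on which, in the blind regime, every $0$-optimum gives both groups a strictly lower NTR than every unconstrained optimum. The hypothesis holds whenever $\Psi$ is continuously differentiable near $\Pi$ with positive partial derivatives.*

Theorem 3 applies to every row of Table 1. The only objectives that escape its hypothesis are those for which the point chosen at a given performance level does not respond to prices at all.

## 6. Conclusion

We characterized the objectives for which attribute-aware fairness cannot harm the disadvantaged group, and those for which tightening it cannot. Provided demand does not jump, the first guarantee fails exactly when true negatives are a Giffen good, and the second exactly when they are an inferior good. A regulator who permits the use of the sensitive attribute should therefore also ask what the firm optimizes, including any fines imposed by other regulation. Our results concern two groups and the worst case over distributions. They do not say how frequent or how large the losses are on real data.

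## Appendix A. Tools

We use two facts about budgets throughout. By monotonicity, demanded points lie on the budget line, and points strictly below the line are strictly worse. By the maximum theorem, the optimal value is continuous in $(m,I)$ and $\bar v$ is upper semicontinuous. One point *dominates* another if it is weakly larger in both coordinates.

### A.1. Coordinates Adapted to the Notion

Let $\mu_s=1-\mathrm{Rate}_s$ and $\alpha_s=P(S=s\mid Y\in y^\star)$. Define affine coordinates $(\rho,\sigma)$ and a strictly increasing function $\theta$ as follows.

| Notion | $\rho$ | $\sigma$ | $\theta(m)$ |
|---|---|---|---|
| DP | $p-u+v$ | $p-u$ | $m/(1+m)$ |
| EO | $(p-u)/p$ | $-v$ | $-p/m$ |
| PE | $v/n$ | $p-u$ | $nm$ |

In each case,
$$\rho=\sum_s\alpha_s\mu_s,\qquad \theta(m)\rho-\sigma=\frac{u+mv-p}{\omega(m)}.$$
A budget with price $m$ and endowment $e$ is therefore the set $\{\theta\rho-\sigma\le e\}$, where $\theta=\theta(m)$. Lowering $\sigma$ at fixed $\rho$ gives a dominating point and strictly raises $\Psi$.

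A *cell* is a set of candidates with a common input value. Its *weight* is its probability given $Y\in y^\star$. Its *index* is $\theta$ evaluated at its odds $\eta/(1-\eta)$. Rejecting a cell raises $\rho$ by its weight and changes $\sigma$ by its weight times its index. (Under PE, a cell of sure positives has weight $0$ and index $+\infty$, and rejecting it raises only $\sigma$.) Hence an aware optimum rejects the lowest indices within each group, and an unconstrained optimum rejects the lowest indices overall.

For $P=(u,v)$ and $P'=(u',v')$ with $u'\le u$ and $v'\ge v$, the *block* $PP'$ is a cell holding a mass $u-u'$ of positives and $v'-v$ of negatives. Its weight is $\rho(P')-\rho(P)$.

### A.2. Three Lemmas

**Lemma A1 (Optima Are Demanded).** *Assume (C). Let $K\subset T$ be compact and convex, with $A,R\in K$ and $\Pi\notin K$. Then some budget $B\supset K$ satisfies $\max_B\Psi=\max_K\Psi$.*

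*Proof.* Let $\psi=\max_K\Psi$ and $U=\{\Psi>\psi\}$. We first show that no $Z\in K$ dominates a point of $\operatorname{conv}U$.

Otherwise $Z\in H+\mathbb R_+^2$, where $H=\operatorname{conv}\{\Psi\ge\psi'\}$ for some $\psi'>\psi$. Move from $Z$ in the direction $(-1,-1)$ to the boundary of $H+\mathbb R^2_+$, and take a supporting line there. This yields a point $M\in H$, dominated by $Z$, that minimizes over $H$ a nonzero linear function with nonnegative coefficients.

Since $\Psi(M)\le\psi$, the point $M$ lies strictly between two points $Q_1,Q_2$ of $\{\Psi\ge\psi'\}$ on this line. The line is not parallel to an axis, or $M$ would dominate one of them. So it has the form $u+mv=I$ with $m>0$, and we may take $v_1<v_2$.

If $p\ge I$, the segment $[A,Z]\subset K$ lies on or above the line. Its point with $v=v_1$ then dominates $Q_1$, which contradicts $\psi<\psi'$. If $mn\ge I$, the point of $[Z,R]$ with $u=u_2$ dominates $Q_2$, with the same contradiction. Also $I<p+mn$, because $M\ne\Pi$. So $B(m,I)$ is a strict budget. Below its line $\Psi<\psi'$, so by continuity its optimal value is $\psi'$. Thus $Q_1$ and $Q_2$ are demanded and $M$ is not, contrary to (C).

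We may now separate $K-\mathbb R_+^2$ from $\operatorname{conv}U$ by a nonzero linear function with nonnegative coefficients. Both coefficients are positive, since $A,R\in K$ and $U$ contains points with $u<p$ and $v<n$. This gives a budget $B(m,I)\supset K$ with $u+mv\ge I$ on $U$. Finally, $U$ is relatively open and misses $[A,R]$, so from any point of $U$ we can lower $u$ slightly and stay in $U$. Hence $U$ misses the budget line as well. ∎

A *reversal* consists of two budgets, with prices $m_1,m_2$ and endowments $e_1,e_2$, and points $Q_i=(u_i,v_i)$ demanded at them, such that
$$m_1<m_2,\qquad \Psi(Q_1)>\Psi(Q_2),\qquad v_1<v_2,\qquad e_2>0.$$
It is a *Giffen reversal* if also $e_1<e_2$.

**Lemma A2 (Reversals).** *(N) fails if and only if there is a reversal. In that case one can take $v_1=\bar v(m_1,I_1)$. (G) fails if and only if there is a Giffen reversal.*

*Proof.* Write $\omega(m)=w_0+w_1m$. The budget with price $m$ and endowment $e$ is
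$$u-p-ew_0+m(v-ew_1)\le0, \tag{A.1}$$
and every point of $T$ on its line has $v\ge ew_1$.

Suppose (N) fails, so that $\bar v(m,I_1)<\bar v(m,I_2)$ with $p<I_2<I_1$. Lower the price of the first budget slightly. The inequality persists by upper semicontinuity, and the second budget lies strictly below the first line. The demanded points with the largest $v$ form a reversal.

Suppose (G) fails at $e>0$ and $m_1<m_2$. Let $Q_2$ attain $\bar v$ at the second budget. Then $n\ge v_2>ew_1$, so by (A.1) both $Q_2$ and $R$ lie strictly below the first line. So does $A$, since $e>0$. Lowering the first endowment slightly preserves these facts and, by upper semicontinuity, the inequality $v_1<v_2$. This gives a Giffen reversal.

For the converses we use the compensated law of demand. If $Q$ and $Q'$ have equal value and are demanded at prices $m<m'$, then $v'\le v$. Indeed, neither point is strictly below the other's line, and adding the two inequalities gives $(m'-m)(v-v')\ge0$.

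Take a reversal, and note that $Q_1$ lies outside the second budget. Raise the income of that budget until its optimal value equals $\Psi(Q_1)$. This happens no later than when its line reaches $Q_1$. At that income $\bar v\le v_1<v_2$, so (N) fails.

For a Giffen reversal, keep the endowment $e_2$ and lower the price instead. Since $e_1<e_2$, the line passes through $Q_1$ at some price $m^\circ\in(m_1,m_2)$. Every price in $[m^\circ,m_2]$ gives a budget: $R$ stays affordable by (A.1), and $\Pi$ stays unaffordable because $Q_1$ is not below the line. At some price in $[m^\circ,m_2)$ the optimal value equals $\Psi(Q_1)$. There $\bar v\le v_1<v_2$, so (G) fails. ∎

The last lemma lets us build counterexamples from finitely many cells.

**Lemma A3 (Smoothing).** *In either regime, let $\mathcal D_0$ have finitely many cells, base rate $p$, and $\alpha_0,\alpha_1>0$. Suppose some classifier $g$ has nonzero disparity. Then there are regular distributions $\mathcal D_\epsilon$ with the following property. For each $\delta$, every limit point as $\epsilon\to0$ of NTR pairs of $\delta$-optima for $\mathcal D_\epsilon$ is the NTR pair of a $\delta$-optimum for $\mathcal D_0$.*

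*Proof.* Add an independent feature $\xi$ that has a density on $(0,1)$ and mean $p$. With probability $\epsilon$, replace $Y$ by a Bernoulli($\xi$) draw. The new score is $(1-\epsilon)\eta+\epsilon\xi$, so $\mathcal D_\epsilon$ is regular. At $\epsilon=0$, the feature $\xi$ is only a randomization device.

Uniformly over classifiers, $Q(f)$ and the NTRs change by $O(\epsilon)$. So limits of their values at feasible classifiers are attained by classifiers feasible for $\mathcal D_0$.

Conversely, a $\delta$-optimum for $\mathcal D_0$ violates the constraint under $\mathcal D_\epsilon$ by $O(\epsilon)$. Since $g$ and $1-g$ have opposite disparities, mixing in one of them with weight $O(\epsilon)$ restores feasibility. If the resulting point leaves $T$, replace it by the nearest point of $[A,R]$. So the lower limit of the optimal values is at least the optimal value for $\mathcal D_0$. Continuity of $\Psi$ completes the proof. ∎

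## Appendix B. Proofs of Theorems 1 and 2 and Corollary 1

### B.1. Sufficiency

Assume (C) and fix a regular distribution. Let $L_s(\mu)$ be the integral over $[0,\mu]$ of the quantile function of the index, given $S=s$ and $Y\in y^\star$. The index is integrable and has no atoms, so $L_s$ is continuous and strictly convex, with $L_s(0)=0$. Every classifier satisfies $\sigma\ge\sum_s\alpha_sL_s(\mu_s)$. Equality holds exactly for group-wise threshold rules, and these attain every pair $(\mu_0,\mu_1)\in[0,1]^2$.

*Step 1: uniqueness.* Regularity gives $\Pi\notin K_\delta$. Apply Lemma A1 to $K_\delta$, and let $(\theta,e)$ describe the resulting budget. Every $\delta$-optimum is demanded there, so it maximizes $\theta\rho-\sigma$ among feasible classifiers. It is therefore the threshold rule whose rates $\mu=(\mu_0,\mu_1)$ maximize the strictly concave function
$$J(\mu)=\sum_s\alpha_s\bigl(\theta\mu_s-L_s(\mu_s)\bigr)$$
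subject to $|\mu_0-\mu_1|\le\delta$, and $J(\mu)=e$. In particular, the $\delta$-optimum is almost surely unique.

Let $\mu^*$ be the unconstrained rates and $\Delta=\mu^*_l-\mu^*_h>0$. For $\delta\ge\Delta$, the $\delta$-optimum is the unconstrained one.

*Step 2: group thresholds.* Let $\delta<\Delta$. By uniqueness, the unconstrained optimum is strictly better than the $\delta$-optimum. It lies outside the budget, so $J(\mu^*)>J(\mu)$. A small step from $\mu$ toward $\mu^*$ raises $J$ and must be infeasible. Hence $\mu_l-\mu_h=\delta$.

The function $x\mapsto\max\{J:\mu_l-\mu_h=x\}$ is concave on $[-1,1]$ and is larger at $\Delta$ than at $\delta$. So it has a supergradient $\lambda>0$ at $\delta$, and $\mu$ maximizes $J-\lambda(\mu_l-\mu_h)$ over $[0,1]^2$. Put
$$t_l=\theta-\lambda/\alpha_l,\qquad t_h=\theta+\lambda/\alpha_h,\qquad L_s^*(t)=\max_{x\in[0,1]}\bigl(tx-L_s(x)\bigr).$$
Then $\mu_s$ is the unique maximizer in $L_s^*(t_s)$, and
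$$\theta=\sum_s\alpha_st_s,\qquad e=\sum_s\alpha_sL_s^*(t_s)+\lambda\delta. \tag{B.1}$$
These statements also hold for $\delta=1$, with $\lambda=0$.

*Step 3: harm produces a reversal.* Suppose $\mathrm{Rate}_l$ is strictly lower at $\delta_2$ than at $\delta_1>\delta_2$. By Step 1, $\delta_2<\Delta$, and we may assume that $\delta_1<\Delta$ or $\delta_1=1$. Use subscripts $1,2$ for the two optima.

We have $\mu_{l,2}>\mu_{l,1}$. The gap is smaller at $\delta_2$, so $\mu_{h,2}>\mu_{h,1}$ too. The maximizer in $L^*_s(t)$ is a nondecreasing function of $t$, so $t_{s,2}>t_{s,1}$ for both groups. By (B.1), $m_2>m_1$.

The second rule rejects strictly more candidates in both groups, so $v_2>v_1$. Uniqueness gives $\Psi(Q_1)>\Psi(Q_2)$. Moreover, for each group,
$$L_s^*(t_{s,2})>t_{s,2}\,\mu_{s,1}-L_s(\mu_{s,1})\ge L_s^*(t_{s,1})\ge0.$$
By (B.1), $e_2>0$, so we have a reversal. If $\delta_1=1$, then $\lambda_1=0$ and (B.1) gives $e_2>e_1$, so the reversal is Giffen.

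By Lemma A2, (C) and (G) make $\Psi$ protective, and (C) and (N) make it monotonically protective.

### B.2. Necessity of (C)

Suppose a strict budget with price $m$ and optimal value $\psi$ has demanded points $Q_1,Q_2$, with $v_1<v_2$, and a point $M$ between them that is not demanded. Then $\max_{[A,M]}\Psi<\psi$.

Choose $P_2$ in the interior of the triangle $MQ_2R$, so close to $Q_2$ that
$$\Psi(P_2)>\max_{[A,M]}\Psi.$$
The path $[M,P_2]\cup[P_2,R]$ meets the budget line only at $M$, so the maximum of $\Psi$ on it is below $\psi$. Choose $P_1$ strictly between $Q_1$ and $M$, so close to $Q_1$ that $\Psi(P_1)$ exceeds this maximum.

The blocks $AP_1$, $P_1M$, $MP_2$ and $P_2R$ have finite, positive and strictly increasing odds; the second has odds $m$. Give the first block to a group $l$ and the second to a group $h$. Divide each of the last two between the groups in the proportions $\alpha_l=\rho(P_1)/\rho(M)$ and $\alpha_h=1-\alpha_l$. Then group $s$ has total weight $\alpha_s$, and its lowest cell holds the fraction $\rho(M)$ of that weight.

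Unconstrained optima lie on the path $AP_1MP_2R$. By the choice of $P_1$, they come before $M$. They reject only from the first two blocks, so $\mu_l,\mu_h\le\rho(M)$.

Group-wise threshold rules with $\mu_l=\mu_h$ trace the path $AMP_2R$. By the choice of $P_2$, every $0$-optimum comes strictly after $M$, so $\mu_l=\mu_h>\rho(M)$.

Both groups therefore lose strictly. The sets of optimal NTR pairs are compact, so Lemma A3 gives the same conclusion on a regular distribution. On that distribution no unconstrained optimum has equal NTRs, since it would be a $0$-optimum. Hence $\Psi$ is not protective.

### B.3. A Population Built from a Reversal

Take a reversal, write $(\rho_i,\sigma_i)$ for the coordinates of $Q_i$ and $\theta_i=\theta(m_i)$, and suppose that $\rho_1>0$. Monotonicity gives $u_2<u_1$. So the block $Q_1Q_2$ contains both labels, and its weight $d=\rho_2-\rho_1$ is positive. Since $Q_1$ is outside the second budget,
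$$\theta_2\rho_1-\sigma_1>e_2=\theta_2\rho_2-\sigma_2. \tag{B.2}$$
Hence this block has index above $\theta_2$. Define
$$t_0=\frac{e_2+\sigma_1}{\rho_1}=\theta_1+\frac{e_2-e_1}{\rho_1}.$$
Then $\sigma_1/\rho_1<t_0<\theta_2$, by $e_2>0$ and (B.2). Choose $t_l\in(\sigma_1/\rho_1,\,t_0)$ so close to $t_0$ that
$$\hat\theta:=\theta_2-\frac{\rho_1(t_0-t_l)}{\rho_2}\in(\theta_1,\theta_2).$$
If the reversal is Giffen, then $t_0>\theta_1$, and we also require $t_l>\theta_1$. Otherwise $t_l<\theta_1$ automatically.

Split the block $Q_1Q_2$ into a piece with small weight $\gamma>0$ and index $t_l$, and a remainder containing both labels. The remainder has weight $d-\gamma$ and some index $t_h>\theta_2$. Put $\alpha_l=(\rho_1+\gamma)/\rho_2$ and $\alpha_h=(d-\gamma)/\rho_2$. Then
$$\alpha_lt_l+\alpha_ht_h=\frac{\rho_1t_l+\sigma_2-\sigma_1}{\rho_2}=\hat\theta. \tag{B.3}$$
Assign candidates to groups as follows.

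- Group $l$ receives the block $AQ_1$, which we call the *bottom cell*, and the small piece.
- Group $h$ receives the remainder of $Q_1Q_2$.
- From the block $Q_2R$, group $l$ receives weight $\alpha_lz$ at index $t_l$, and group $h$ receives weight $\alpha_hz$ at index $t_h$. Here $z\ge0$ is chosen to use up the $n-v_2$ negatives of the block.
- The positives left in $Q_2R$ form cells of sure positives, divided in the proportions $\alpha_l:\alpha_h$.

The third step is feasible. By (B.3), its two pieces together have odds below $m_2$, while $u_2\ge m_2(n-v_2)$ because $R$ is in the second budget.

Group $s$ has total weight $\alpha_s$. The bottom cell is the only cell of $l$ with index below $t_l$, and no cell of $h$ has index below $t_h$. So every classifier satisfies
$$\sigma\ \ge\ \sigma_1+t_l(\alpha_l\mu_l-\rho_1)+t_h\alpha_h\mu_h. \tag{B.4}$$

Rejecting exactly the candidates from $AQ_1$ and $Q_1Q_2$ attains $Q_2$, with $\mu_l=\mu_h=\rho_2$. For any classifier with $\mu_l=\mu_h=\rho$, (B.3) and (B.4) give
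$$\theta_2\rho-\sigma\le e_2-(\theta_2-\hat\theta)(\rho_2-\rho).$$
If $\rho<\rho_2$, the classifier is strictly below the second line, and so it is worse than $Q_2$. Therefore
$$\text{every $0$-optimum has }\ \mu_l=\mu_h\ge\rho_2>\delta_1,\qquad\text{where }\delta_1:=\rho_1/\alpha_l. \tag{B.5}$$
Rejecting exactly the bottom cell attains $Q_1$, with $(\mu_l,\mu_h)=(\delta_1,0)$.

### B.4. Necessity of (G)

If (G) fails, Lemma A2 gives a Giffen reversal. By (B.2),
$$\theta_2\rho_1-\sigma_1>e_2>e_1=\theta_1\rho_1-\sigma_1,$$
so $\rho_1>0$ and Section B.3 applies.

The bottom cell has index $\sigma_1/\rho_1\le\theta_1$, and all other cells have index above $\theta_1$. Thus every classifier lies in the first budget, and those on its line reject only from the bottom cell. Since $Q_1$ is attainable, every unconstrained optimum lies on that line. It has $\mu_h=0$ and $\mu_l\le\delta_1$.

By (B.5), exact parity strictly lowers both NTRs. As in Section B.2, Lemma A3 transfers this to a regular distribution, and $\Psi$ is not protective. This proves Theorem 1. ∎

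### B.5. Necessity of (N)

By Theorem 1, we may assume that (C) and (G) hold while (N) fails. Lemma A2 gives a reversal with $v_1=\bar v(m_1,I_1)$.

We first arrange that $\rho_1>0$. We have $Q_1\ne A$, since $A$ is in the second budget. This settles DP and PE, for which $A$ is the only point of $T$ with $\rho=0$.

Under EO, suppose $u_1=p$. Then $Q_1$ is the end of the first line with the smallest $v$, so it is the only demanded point. Let $E=(u_E,n)$ be the other end. For $P$ strictly between $Q_1$ and $E$, let $Q'=(u',v')$ maximize $\Psi$ on $\operatorname{conv}\{A,P,E,R\}$. As $P\to Q_1$, we have $Q'\to Q_1$. So for $P$ close to $Q_1$, we get $\Psi(Q')>\Psi(Q_2)$, $v'<v_2$ and $Q'\ne A$. The last fact gives $u'<p$.

By Lemma A1, $Q'$ is demanded at a budget containing $E$, with some price $m'$. Adding
$$u_E+m'n\le u'+m'v'\qquad\text{and}\qquad u'+m_1v'\le u_E+m_1n$$
gives $m'\le m_1$. So $Q'$ and $Q_2$ form a reversal with $\rho(Q')>0$.

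Now apply Section B.3. The reversal is not Giffen, so $t_l<\theta_1$. A classifier with disparity at most $\delta_1$ has $\mu_l-\delta_1\le\mu_h$. By (B.4) and (B.3),
$$\theta_1\rho-\sigma\ \le\ e_1+\alpha_l(\theta_1-t_l)(\mu_l-\delta_1)+\alpha_h(\theta_1-t_h)\mu_h\ \le\ e_1-(\hat\theta-\theta_1)\mu_h\ \le\ e_1.$$
Equality throughout requires $(\mu_l,\mu_h)=(\delta_1,0)$. Since $Q_1$ is feasible, every $\delta_1$-optimum has these rates. By (B.5), tightening from $\delta_1$ to $0$ strictly lowers $\mathrm{Rate}_l$.

Lemma A3 gives a regular distribution with the same property, whose $\delta_1$-optimum has $\mu_l>\mu_h$. By Steps 1 and 2 of Section B.1, this gap has the same sign as the unconstrained gap. So $l$ is the disadvantaged group, and $\Psi$ is not monotonically protective. This proves Theorem 2. ∎

### B.6. Proof of Corollary 1

The endowments of a budget satisfy
$$e^{\mathrm{DP}}=\frac{m}{1+m}\,e^{\mathrm{EO}},\qquad e^{\mathrm{PE}}=(1+m)\,e^{\mathrm{DP}}.$$
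Both factors are positive and increase with $m$. So a Giffen reversal for EO is one for DP, and a Giffen reversal for DP is one for PE. Apply Lemma A2 and Theorem 1. ∎

## Appendix C. Proof of Proposition 1

Parametrize a budget line by $v\in[(I-p)/m,\,n]$, with $u=I-mv$.

*Part 1.* Concavity gives (C). On the line, the function to be maximized is
$$g_1(I-mv)+g_2(v)-g_3\bigl(I+n-(1+m)v\bigr),$$
which has increasing differences in $(v,I)$. The usual monotonicity argument (Topkis 1998) now applies. Suppose $I<I'$ and $v=\bar v(m,I)>v'=\bar v(m,I')$. Both values are feasible at both incomes. Since $v$ is weakly better than $v'$ at $I$, it is also weakly better at $I'$, contradicting the maximality of $v'$. So (N) holds. The argument allows $g_1(0)=g_2(0)=-\infty$, as for the geometric and harmonic means, because $A$ and $R$ are then never demanded.

*Part 2.* The objective is quasi-concave, so (C) holds. Its derivative along the line has the constant sign of
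$$\chi(m,I)=(a_2b_0-a_0b_2)+(a_2b_1-a_1b_2)\,I-(a_1b_0-a_0b_1)\,m.$$
So $\bar v=n$ when $\chi\ge0$, and $\bar v=(I-p)/m<n$ otherwise.

The coefficient $a_1b_0-a_0b_1$ has the sign of $\partial\Psi/\partial u$ at $A$, which is nonnegative by monotonicity and continuity. Thus $\chi$, and with it $\bar v$, is nonincreasing in $m$ at fixed $I$. This is (G) for PE, and Corollary 1 covers the other notions.

If $a_2b_1\ge a_1b_2$, then $\chi$ and $\bar v$ are nondecreasing in $I$, so (N) holds. Otherwise, choose points of equal value in the interiors of the edges $[A,\Pi]$ and $[R,\Pi]$. The line through them bounds a strict budget with $\chi=0$ and $\bar v=n$. A small increase in $I$ makes $\chi<0$ and $\bar v<n$, so (N) fails.

*Part 3.* Both measures are objectives; for the Matthews correlation this follows by differentiation from $0\le u-pr\le\min\{nr,\,p(1-r)\}$ on $T$. Again choose points of equal value $\psi>0$ in the interiors of $[A,\Pi]$ and $[R,\Pi]$. Along the line joining them, $r$ is not constant, the numerator is affine, and the denominator is strictly concave. Hence $\Psi<\psi$ strictly between the endpoints. The demand at this strict budget consists of two points, and (C) fails.

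*Part 4.* The objective is the minimum of two increasing affine functions, with thresholds $c$ and $c'=(c+k\tau)/(1+k)\in(c,\tau)$. They agree on the segment $\{u=\tau r\}$. Since $\tau>p$, this segment runs from $R$ to an interior point of $[A,\Pi]$.

Let $m/(1+m)\in(c,c')$. If a budget line with price $m$ crosses the segment, then $\Psi$ strictly decreases along the line on both sides of the crossing. So the crossing is the only demanded point.

Choose a crossing close to, but not on, $[A,\Pi]$. Then $e>0$, and $R$ is strictly below the line because $m/(1+m)<\tau$. Raise $m$ slightly at fixed $e$. The old crossing has $u<p$, hence $v>ew_1$, so it becomes unaffordable by (A.1). The point $R$ remains strictly below the line. The new crossing is therefore closer to $R$ and has larger $v$. So (G) fails. ∎

## Appendix D. Proof of Theorem 3

Let $Q_1,Q_2$ have common value $\psi$ and be demanded at strict budgets with prices $m_1,m_2$. Label them so that $v_1<v_2$. Then $u_1>u_2$ and $\rho(Q_1)<\rho(Q_2)$.

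Neither point is strictly below the other's line, so $o=(u_1-u_2)/(v_2-v_1)$ satisfies $m_2\le o\le m_1$. It follows that $u_2+ov_2>p$ and $u_1>o(n-v_1)$. That is, $A$ and $R$ lie strictly below the line through $Q_1$ and $Q_2$.

Let $O\ne Q_2$ maximize $\Psi$ on $[Q_1,Q_2]$. Such a point exists because the endpoints have equal value. Then $\Psi\le\Psi(O)$ on $[O,Q_2]\cup[Q_2,R]$, and $\Psi(R)<\Psi(O)$. Fix $\hat\rho$ strictly between $\rho(O)$ and $\rho(Q_2)$.

The point $Q_2$ is the only maximizer on $\operatorname{conv}\{A,Q_2,R\}$, since its budget is strict. So we can choose $P_2$ in the interior of the triangle $OQ_2R$, close to $Q_2$, such that all maximizers on $\operatorname{conv}\{A,P_2,R\}$ have $\rho>\hat\rho$.

Apart from $R$, each point of $\operatorname{conv}\{A,O,P_2,R\}$ with $\rho\ge\hat\rho$ is dominated by a different point of $[O,Q_2]\cup[Q_2,R]$. So all maximizers on this polygon have $\rho<\hat\rho$. By the maximum theorem, this remains true when $O$ is replaced by a nearby point $P_1$ strictly between $O$ and $Q_2$.

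Let $X$ take three values, corresponding to the blocks $AP_1$, $P_1P_2$ and $P_2R$. They have increasing odds and positive weights $d_1,d_2,d_3$. Let $S$ be independent of $Y$ given $X$, with $P(S=1\mid X)$ equal to
$$\tfrac12-\zeta/d_1,\qquad \tfrac12+\zeta/d_2,\qquad \tfrac12$$
on the three cells, for small $\zeta>0$. A blind classifier $(f_1,f_2,f_3)$ has disparity $4\zeta(f_2-f_1)$, and each $\mu_s$ is within $2\zeta$ of $\rho$. For every such $\zeta$,
$$K_1=\operatorname{conv}\{A,P_1,P_2,R\},\qquad K_0=\operatorname{conv}\{A,P_2,R\}.$$
The two sets of maximizers are compact and lie on opposite sides of $\rho=\hat\rho$. So for small $\zeta$, exact parity strictly lowers both NTRs. Lemma A3 gives a regular distribution with the same property.

For the last claim, let $0<m_-<\Psi_v/\Psi_u<m_+$ near $\Pi$. Choose points of equal value close to $\Pi$ in the interiors of $[A,\Pi]$ and $[R,\Pi]$. The first is demanded at the strict budget with price $m_+$ whose line passes through it. The second is demanded at the corresponding budget with price $m_-$. ∎
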